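# A Short Regret Proof for Online Bandit Nonlinear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the DBAR algorithm of Kim and Lavaei, which uses bandit feedback to select a controller for an unknown nonlinear system when some candidates are destabilizing. We give a short proof of its regret bound, with the algorithm unchanged. A single product inequality shows that few batches are interrupted or begin at a large state. The usual Exp3 argument handles the batches on which the learning rate is undamped, and the remaining costs are absorbed into the two terms of that argument. The proof covers a known and an unknown number of destabilizing controllers at once. It also gives the $T^{2/3}$ rate without the original restriction on the decay function.

## 1 Introduction

In adversarial bandits, a learner repeatedly picks one of $N$ arms and sees only the cost of its own choice. In the control version, the arms are feedback laws acting on one trajectory. A poor choice can then enlarge the state, and with it the later costs of every arm. Li et al. (2023) dealt with this by running Exp3 in batches and discarding controllers that fail a stability test. Kim and Lavaei (2024), cited below as [KL], added growing batches, a learning rate damped by the size of the state, and weight resets. With $M$ destabilizing controllers, their algorithm DBAR has regret
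$$\big[\tilde O(T^{2/3})+\tilde O(T^{-1/3})e^{O(M)}\big]N^{1/3}(M+1)^{1/3}.$$

**Motivation and contribution.** The proof in [KL] follows the learning process through every excursion of the state. It needs weighted sums of second and fourth powers of the state norm, a bound on an adaptively changing base $\alpha_b$, and a mix-loss decomposition with two learning rates. Two linear programs are added when $M$ is unknown. We prove the main regret theorem [KL, Theorem 4.5] and its tuned forms [KL, Theorems 4.6 and 4.10] without these steps. The stability theorems come from the same state estimate.

**Proof design.** There are two ideas.

1. A normalized state norm is always at least 1. It grows only at the at most $M$ failed tests, each time by a bounded factor, and otherwise it shrinks geometrically while it is large. So only $O(M+1)$ batches are exceptional.
2. Nothing needs to be learned on an exceptional batch. A cost $G$ satisfies $G\le 1/\eta+\eta G^2$, and terms of both kinds are already present in the Exp3 bound.

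Table 1: The two analyses. Here $H(t)=\sum_{i<t}\beta(i)$, where $\beta$ is the decay function, and $\tau_b$ is the batch length.

| | [KL] | This paper |
|---|---|---|
| State estimate | weighted moment sums | one maximum and one count |
| Learning at damped rates | analyzed | not needed |
| Unknown $M$ | separate argument | same proof |
| Condition on $\tau_0$ | $\frac{\tau_1}{\tau_0}\beta(\tau_0)^2<\frac1{2\sqrt2}$ | $\beta(\tau_0)<1$ |
| Condition on $H$ for rate $T^{2/3}$ | $H(t)=O(\log t)$ | none |

**Related works.** *Switching control with bandit feedback* is studied in Li et al. (2023) and [KL], the closest earlier works. Both handle unbounded costs through sums of powers of the state norm. We borrow their comparison of each batch with a hypothetical batch under the benchmark controller. The one-batch estimates in Lemma 4.2, and the observation that few batches start at a large state, come from [KL, Lemmas 4.7 and C.5]. Our contribution is a direct count and the fact that this count can replace the moment sums. Nakamura et al. (2026) and Xu (2026) obtain $\sqrt T$ rates with known dynamics and full information, which are unavailable here.

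*Exponential weights* for bandits are due to Auer et al. (2002), and batching for policy regret to Arora et al. (2012). Lemma C.2 is the standard potential argument (Cesa-Bianchi and Lugosi, 2006). Increasing learning rates on shrinking action sets also appear in Bubeck et al. (2016).

*Iterating a contraction* is the classical way to pass from uniform asymptotic to exponential stability in linear systems (Khalil, 2002, Chapter 4). We use it to remove the condition on $H$.

**Outline.** Sections 2 and 3 describe the model and the algorithm. Section 4 states the results and proves the two state lemmas, and Section 5 concludes. Appendix A concerns the sign of the costs. Appendices B and C complete the proofs.

**Notation.** Norms are Euclidean. We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ for a constant $C$. Unless stated otherwise, constants depend only on the constants in Assumptions 2.1 and 2.2 and on $\|f(0,0,0)\|$, $\gamma$, $w_{\max}$, $\|x_0\|$, $\alpha_0$, $\delta$ and $\beta(\tau_0)$. They never depend on $T$, $N$, $M$ or $\eta_0$.

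## 2 Problem Formulation

The system is $x_{t+1}=f(x_t,u_t,w_t)$, with $x_0\ne0$ and $\|w_t\|\le w_{\max}$. At each time $t=0,\dots,T$, the learner sees $x_t$, applies $u_t=\pi_k(x_t)$ for some $k\in\mathcal P_0=\{1,\dots,N\}$, and observes the number $c_t(x_t,u_t)$. The sequences $(w_t)$ and $(c_t)$ are arbitrary and fixed before play.

**Assumption 2.1 (Dynamic and controllers).** The map $f$ is $L_f$-Lipschitz. Each $\pi_k$ is $L_\pi$-Lipschitz and satisfies $\|\pi_k(0)\|\le\pi_{0,\max}$.

**Assumption 2.2 (Cost functions).** Each $c_t$ is nonnegative, $c_t(0,0)\le c_{0,\max}$, and
$$|c_t(x,u)-c_t(\tilde x,\tilde u)|\le\Big(L_{c1}\big(\max\{\|x\|,\|\tilde x\|\}+\max\{\|u\|,\|\tilde u\|\}\big)+L_{c2}\Big)\big(\|x-\tilde x\|+\|u-\tilde u\|\big).$$

Nonnegativity is not listed among the assumptions of [KL], but the proof of their Lemma D.5 uses it. Appendix A shows that the regret theorem is false without it, and that shifting the feedback handles signed costs.

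The learner knows $w_{\max}>0$, a number $\gamma>0$, and a non-increasing function $\beta$ on $\{0,1,\dots\}$ with $\beta(0)=1$ and $\beta(t)\to0$. Put $H(t)=\sum_{i=0}^{t-1}\beta(i)$, so that $H(t)\le t$.

**Definition 2.3 (Stabilizing and destabilizing controllers).** A controller is *input-to-state stable* (ISS) if its closed-loop trajectories, for all initial states and admissible disturbances, satisfy
$$\|x_t\|\le\beta(t)\|x_0\|+\gamma w_{\max}.$$
It is *incrementally stable* if any two such trajectories with common disturbances satisfy
$$\|x_t-\tilde x_t\|\le\beta(t)\|x_0-\tilde x_0\|.$$
Let $\mathcal S$ be the set of controllers with both properties, and assume $\mathcal S\neq\emptyset$. Let $\mathcal U$ be the set of controllers that are not ISS, and put $M=|\mathcal U|\le N-1$.

**Definition 2.4 (Regret).** Fix $i^*\in\mathcal S$, and let $(x_t^*,u_t^*)$ be its trajectory from $x_0$. Then
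$$\mathit{Regret}_T=\mathbb E\sum_{t=0}^T\big[c_t(x_t,u_t)-c_t(x_t^*,u_t^*)\big].$$

Our bounds hold for every $i^*\in\mathcal S$, and hence for the best one.

## 3 Algorithm Description

**Assumption 3.1 (Batch length).** The positive integers $\tau_0\le\tau_1\le\cdots$ satisfy $\rho:=\beta(\tau_0)<1$.

The hypotheses of each theorem of [KL] considered here imply this assumption. Batch $b$ starts at time $t_b$, and we measure its initial state by
$$R_b=\max\Big\{1,\ \frac{\|x_{t_b}\|-\delta}{\|x_0\|}\Big\}.$$
In the following description, $y=0$ gives Algorithm 1 of [KL], and $y=\frac12$ gives their Algorithm 2 for unknown $M$.

**Algorithm 1 (DBAR).** The parameters are $\eta_0>0$, $\alpha_0>1$, $\delta\ge\gamma w_{\max}/(1-\rho)$ and $y\in\{0,\frac12\}$. Start with $t_0=0$, level $s_0=0$ and weights $W_0\equiv0$. For $b=0,1,\dots$, while $t_b\le T$:

1. Set $\eta_b=\eta_0(\mu_b+1)^y/\alpha_b^{2s_b}$, where $\mu_b=N-|\mathcal P_b|$. Draw $K_b\in\mathcal P_b$ with probabilities $p_b(k)\propto e^{-\eta_bW_b(k)}$.
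2. Apply $\pi_{K_b}$ at times $t=t_b,\dots,\min\{t_b+\tau_b-1,T\}$. As soon as $\|x_{t+1}\|>\beta(t+1-t_b)\|x_{t_b}\|+\gamma w_{\max}$, stop and discard $K_b$. We then say that the batch *breaks*. In either case, let $t_{b+1}$ be one more than the last time played, and let $\mathcal P_{b+1}$ be the remaining pool.
3. Let $s=\lfloor\log R_{b+1}/\log\alpha_b\rfloor$. If $s\le s_b+1$, set $(s_{b+1},\alpha_{b+1})=(s,\alpha_b)$. Otherwise set $s_{b+1}=s_b+1$ and choose $\alpha_{b+1}>\alpha_b$ with $\alpha_{b+1}^{s_b+1}\le R_{b+1}<\alpha_{b+1}^{s_b+2}$.
4. Put $\hat\ell_b(k)=\frac{\mathbf 1\{K_b=k\}}{p_b(k)}\sum_{t=t_b}^{t_{b+1}-1}c_t(x_t,u_t)$. Set $W_{b+1}=W_b+\hat\ell_b$ if $s_{b+1}=s_b$, and $W_{b+1}\equiv0$ otherwise.

Three facts can be read off the algorithm. First, a state that fails the test belongs to the next batch. Whichever controller is played, we therefore have
$$\|x_t\|\le\beta(t-t_b)\|x_{t_b}\|+\gamma w_{\max}\qquad(t_b\le t<t_{b+1}).\tag{1}$$

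Second, an ISS controller never fails the test. So $i^*$ is never discarded, and at most $M$ batches break. If $B$ denotes the (random) number of batches, at least $B-M-1$ of them have full length. Since $(\tau_b)$ is non-decreasing,
$$\sum_{b=0}^{B-M-2}\tau_b\le T+1.\tag{2}$$

Third, Step 3 keeps $\alpha_b\ge\alpha_0$ and $R_b<\alpha_b^{s_b+1}$, and it sets $s_{b+1}=0$ whenever $R_{b+1}<\alpha_b$. Hence
$$R_b<\alpha_0\ \Rightarrow\ s_b=0,\qquad\quad \big(s_b=0\text{ and }R_{b+1}\le R_b\big)\ \Rightarrow\ s_{b+1}=0.\tag{3}$$
We use nothing else about Step 3.

## 4 Main Results

The assumptions of Sections 2 and 3 are in force throughout.

### 4.1 Stability

The first theorem contains [KL, Theorems 4.1 and 4.2]. The regret proof does not depend on it.

**Theorem 4.1 (Asymptotic and finite-gain stability).** The following hold on every sample path.

(a) If $\tau_b\to\infty$, then $\limsup_{T\to\infty}\frac1T\sum_{t=0}^T\|x_t\|\le\gamma w_{\max}$.

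(b) If $H_\infty:=\lim_{t\to\infty}H(t)<\infty$, then $\sum_{t=0}^T\|x_t\|\le A_1w_{\max}T+A_2$, with $A_1,A_2$ independent of $T$.

Both stability and regret rest on the next lemma.

**Lemma 4.2.** There is a constant $A\ge1$ such that, for $b\le B-2$,
$$R_{b+1}\le AR_b\ \text{ if batch } b\text{ breaks},\qquad R_{b+1}\le\max\{1,\rho R_b\}\le R_b\ \text{ otherwise}.$$
In particular, $R_b\le A^M$ for all $b<B$.

*Proof.* Assumption 2.1 and (1) give
$$\|x_{t_{b+1}}\|\lesssim1+\|x_{t_{b+1}-1}\|\lesssim1+\|x_{t_b}\|\lesssim R_b,$$
which proves the first bound. If the batch does not break, it has length $\tau_b\ge\tau_0$ and passes its last test. Since $\gamma w_{\max}\le(1-\rho)\delta$,
$$\|x_{t_{b+1}}\|-\delta\le\rho\|x_{t_b}\|+\gamma w_{\max}-\delta\le\rho\,(\|x_{t_b}\|-\delta).$$
This proves the second bound. The last claim holds because $R_0=1$ and at most $M$ batches break. ∎

Theorem 4.1 follows by summing (1) over time, as shown in Appendix B.

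### 4.2 Regret

**Theorem 4.3 (Regret bound).** Let $\bar\eta=\eta_0(M+1)^y$ and
$$Q=(M+1)A^{4M}H(\tau_{B-1})^2+\sum_{b=0}^{B-1}\tau_b^2.$$
Then
$$\mathit{Regret}_T\lesssim\frac{(M+1)\log(eN)}{\bar\eta}+\mathbb E\big[B\,H(\tau_0)+\bar\eta NQ\big].$$

Take $y=0$, and use $BH(\tau_0)\le\sum_{b<B}H(\tau_b)$ and $H(\tau)^2\le\tau H(\tau)$. The regret is then at most
$$\frac{\tilde O(M+1)}{\eta_0}+\mathbb E\bigg[O\Big(\sum_{b<B}H(\tau_b)\Big)+\eta_0N\Big(e^{O(M)}O\big(\tau_{B-1}H(\tau_{B-1})\big)+O\Big(\sum_{b<B}\tau_b^2\Big)\Big)\bigg].$$
This is [KL, Theorem 4.5], without its additive $O(M)$ term and with the expectation over $B$ written out.

**Theorem 4.4 (Regret bound with known or unknown $M$).** If $M$ is known, take $y=0$, $D=N(M+1)$ and $\kappa=\frac13$. Otherwise take $y=\frac12$, $D=N$ and $\kappa=\frac12$. Let
$$\tau_0=\big\lfloor\sqrt{z/D}\big\rfloor,\qquad\tau_b=\big\lceil\sqrt{(\nu b+z)/D}\,\big\rceil\ \ (b\ge1),\qquad\eta_0=\Theta\Big(\frac{D^{2/3}}{NT^{2/3}}\Big),$$
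where $z,\nu>0$ are such that Assumption 3.1 holds. Then, for $T\ge D$,
$$\mathit{Regret}_T\lesssim T^{2/3}N^{1/3}(M+1)^\kappa\log(eN)+e^{O(M)}.$$
Here the constants may also depend on $\tau_0$, $\nu$ and the constants in $\Theta$.

These are the parameter choices of [KL, Theorems 4.6 and 4.10]. Since $e^{cM}\le T^{1/3}+T^{-1/3}e^{2cM}$, we obtain their conclusion
$$\mathit{Regret}_T\le\big[\tilde O(T^{2/3})+O(T^{-1/3})e^{O(M)}\big]N^{1/3}(M+1)^\kappa$$
with no condition on $H$. In particular, the regret is always sublinear.

Call batch $b$ *regular* if it does not break and $R_b<\alpha_0$. Call it *exceptional* otherwise.

**Lemma 4.5.** On every sample path, there are $O(M+1)$ exceptional batches.

*Proof.* Let $n$ count the batches $b\le B-2$ that do not break and have $R_b\ge\alpha_0$. By Lemma 4.2, each of them satisfies $R_{b+1}\le\theta R_b$, where $\theta=\max\{1/\alpha_0,\rho\}<1$. Multiplying over all batches gives
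$$1\le R_{B-1}\le A^M\theta^{\,n}.$$
Thus $n\le M\log A/\log(1/\theta)$. At most $n+M+1$ batches are exceptional. ∎

*Proof sketch of Theorems 4.3 and 4.4.* Each stretch of batches at level zero is a fresh run of Exp3. There are at most $M+1$ stretches, and they contain all regular batches. On a regular batch, playing $i^*$ from the current state costs at most $O(H(\tau_0))$ more than the benchmark. Each exceptional batch is paid for by $G\le1/\bar\eta+\bar\eta G^2$. Appendix C gives the full argument.

**Remark 4.6 (Role of the adaptive learning rate).** Property (3) also holds if Step 3 is replaced by $s_b\equiv0$, the variant called Dynamic Batching in [KL]. That variant therefore satisfies the same theorems. Neither damping nor resetting is needed for these bounds.

**Remark 4.7 (Role of the decay function).** Inequality (5) below shows that incremental stability as in Definition 2.3 is automatically exponential, because its bound is linear in the initial distance. This is why a slowly decaying $\beta$ does not affect the rate.

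## 5 Conclusion

The regret bound for DBAR follows from a count of exceptional batches and the ordinary Exp3 inequality. The way the algorithm learns at positive levels never enters the proof. The argument does use stability bounds that are linear in the initial state, and it would be interesting to know what survives for general class-$\mathcal{KL}$ bounds.

## A Necessity of Nonnegative Costs

Negative losses are a known difficulty for bandit algorithms without forced exploration (see Chen and Zhang, 2023). The following example shows that they give DBAR linear regret.

Take the scalar system $f\equiv0$ with $x_0=\gamma=w_{\max}=1$, and let $\beta(t)=0$ for $t\ge1$. Let $\pi_1\equiv1$ and $\pi_2\equiv0$. Both controllers are stabilizing, and $s_b\equiv0$. Set $c_t(x,u)=-u$ for $t\le T/3$ and $c_t(x,u)=u-1$ afterwards. Controller 2 has total cost at most $-2T/3$.

Tune the algorithm as in Theorem 4.4, so that $\tau_b=O(T^{1/3})$, $\sum_b\tau_b^2=O(T^{4/3})$ and $\eta_0=\Theta(T^{-2/3})$. In the batches contained in $[0,T/3]$ we have $W_b(1)\le0=W_b(2)$, so $p_b(1)\ge\frac12$. By the Azuma–Hoeffding inequality, with probability $1-o(1)$ controller 1 is played for at least $T/7$ steps in these batches. Its weight is then at most $-T/7$.

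This weight never increases, and the weight of controller 2 stays zero until that controller is drawn again. The probability of such a draw is therefore at most $(T+1)e^{-\eta_0T/7}=o(1)$. So the algorithm's cost is at least $-T/3-1$ with probability $1-o(1)$, and it is always at least $-T-1$. Hence $\mathit{Regret}_T\ge T/3-o(T)$.

A shift restores the theorems for signed costs with $|c_t(0,0)|\le c_{0,\max}$. The benchmark trajectory is bounded, so $c_t(x_t^*,u_t^*)\ge-\bar c$ for some constant $\bar c\ge0$. Given such a $\bar c$, feed the algorithm $\tilde c_t=\max\{0,c_t+\bar c\}$, which satisfies Assumption 2.2. We have $\tilde c_t\ge c_t+\bar c$, with equality along the benchmark. The regret for $(c_t)$ is thus at most the regret for $(\tilde c_t)$ against the same $i^*$.

## B Stability Proof

*Proof of Theorem 4.1.* By Lemma 4.2, $\|x_{t_b}\|\le X:=\delta+A^M\|x_0\|$ for all $b<B$. Sum (1) over $t$, omitting the unnecessary term $\gamma w_{\max}$ at $t=0$:
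$$\sum_{t=0}^T\|x_t\|\le\gamma w_{\max}T+\sum_{b<B}H(t_{b+1}-t_b)\|x_{t_b}\|.\tag{4}$$

(a) For every integer $n\ge0$ we have $H(t)\le n+\beta(n)t$. The last sum in (4) is therefore at most $X\big(nB+\beta(n)(T+1)\big)$. Since $\tau_b\to\infty$, (2) gives $B=o(T)$. Divide by $T$, let $T\to\infty$, and then let $n\to\infty$.

(b) Put $S=\sum_{b<B}\|x_{t_b}\|$. The first batch and those that follow a break contribute at most $(M+1)X$. There are at most $T$ other terms, and each is at most $\rho\|x_{t_{b-1}}\|+\gamma w_{\max}$. Hence $S\le(M+1)X+\rho S+\gamma w_{\max}T$. The last sum in (4) is at most $H_\infty S$, so we may take
$$A_1=\gamma\Big(1+\frac{H_\infty}{1-\rho}\Big),\qquad A_2=\frac{H_\infty(M+1)X}{1-\rho}.\qquad∎$$

## C Regret Proof

For $k\in\mathcal P_b$, let $\ell_b(k)$ be the cost that Step 2 would incur from $x_{t_b}$ if $K_b=k$, stopping where that controller would stop. These numbers are determined before $K_b$ is drawn. The actual cost of the batch is $\ell_b(K_b)$. Also put
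$$\ell_b^*=\sum_{t=t_b}^{t_{b+1}-1}c_t(x_t^*,u_t^*)\ge0,\qquad G_b=\tau_b+R_b^2H(\tau_b).$$

**Lemma C.1 (Batch costs).**

(a) We have $\ell_b(k)\lesssim G_b$ for all $k\in\mathcal P_b$, and $\sum_{b<B}G_b^2\lesssim Q$.

(b) If batch $b$ is regular, then $\ell_b(i^*)-\ell_b^*\lesssim H(\tau_0)$.

*Proof.* (a) Assumptions 2.1 and 2.2 give $c_t(x,\pi_k(x))\lesssim1+\|x\|^2$. By (1) and $\beta^2\le\beta$, the cost at time $t$ is $\lesssim1+\beta(t-t_b)R_b^2$. Summing over the batch proves the first claim.

On a regular batch, $G_b\le(1+\alpha_0^2)\tau_b$. On each of the $O(M+1)$ exceptional batches, Lemma 4.2 gives $G_b^2\le2\tau_b^2+2A^{4M}H(\tau_{B-1})^2$. This proves the second claim.

(b) Let $\tilde x_t$ be the trajectory of $i^*$ started from $x_{t_b}$ at time $t_b$. Neither $i^*$ nor $K_b$ fails the test, so $\ell_b(i^*)$ and $\ell_b^*$ are sums over the same times. By ISS and $R_b<\alpha_0$, both $\|\tilde x_t\|$ and $\|x_t^*\|$ are $O(1)$. The two costs at time $t$ therefore differ by $O(\|\tilde x_t-x_t^*\|)$.

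Write $t-t_b=q\tau_0+r$ with $0\le r<\tau_0$. Apply incremental stability to $q$ successive intervals of length $\tau_0$ and then to one of length $r$:
$$\|\tilde x_t-x_t^*\|\le\rho^q\beta(r)\,\|x_{t_b}-x_{t_b}^*\|.\tag{5}$$
The last norm is $O(1)$, and $\sum_{q\ge0}\sum_{r<\tau_0}\rho^q\beta(r)=H(\tau_0)/(1-\rho)$. ∎

**Lemma C.2 (Exp3 at level zero).** Let $\mathcal Z=\{b<B:s_b=0\}$. Then
$$\mathbb E\sum_{b\in\mathcal Z}\big[\ell_b(K_b)-\ell_b(i^*)\big]\lesssim\frac{(M+1)\log N}{\bar\eta}+\bar\eta N\,\mathbb E\sum_{b<B}G_b^2.$$

*Proof.* Split $\mathcal Z$ into maximal intervals, called *runs*, and consider one run $\{a,\dots,a'\}$. We have $W_a\equiv0$, and no reset occurs between batches of the run. On the run, $\eta_b=\eta_0(\mu_b+1)^y$ is non-decreasing and at most $\bar\eta$. Define
$$\Phi_b(W)=-\log\Big(\sum_{k\in\mathcal P_b}e^{-\eta_bW(k)}\Big)^{1/\eta_b}.$$
The inequalities $\log v\le v-1$ for $v>0$ and $e^{-v}\le1-v+v^2/2$ for $v\ge0$ give
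$$\Phi_b(W_b+\hat\ell_b)-\Phi_b(W_b)=-\frac1{\eta_b}\log\sum_{k}p_b(k)e^{-\eta_b\hat\ell_b(k)}\ \ge\ \ell_b(K_b)-\frac{\bar\eta}2\,\frac{\ell_b(K_b)^2}{p_b(K_b)}.$$

For positive numbers $v_k$, the quantity $(\sum_kv_k^\eta)^{1/\eta}$ does not increase when $\eta>0$ grows or a term is removed. Hence $\Phi_b(W_b+\hat\ell_b)\le\Phi_{b+1}(W_{b+1})$ for $a\le b<a'$. At the two ends of the run,
$$\Phi_a(W_a)\ge-\frac{\log N}{\eta_a},\qquad\Phi_{a'}(W_{a'}+\hat\ell_{a'})\le\sum_{b=a}^{a'}\hat\ell_b(i^*),$$
where the second bound keeps only the term $k=i^*$. Telescoping yields
$$\sum_{b=a}^{a'}\big[\ell_b(K_b)-\hat\ell_b(i^*)\big]\le\frac{\log N}{\eta_a}+\frac{\bar\eta}2\sum_{b=a}^{a'}\frac{\ell_b(K_b)^2}{p_b(K_b)}.\tag{6}$$

By (3) and Lemma 4.2, a run that ends before the last batch ends with a break. So there are at most $M+1$ runs, and the $j$th run starts with $\eta_a\ge\eta_0j^y$. The sum of $1/\eta_a$ over all runs is therefore at most
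$$\frac1{\eta_0}\sum_{j=1}^{M+1}j^{-y}\le\frac{2(M+1)}{\bar\eta}.$$

Sum (6) over the runs on each sample path, and then take expectations. The history before the draw of $K_b$ determines whether $b\in\mathcal Z$. Given that history, $\hat\ell_b(i^*)$ has mean $\ell_b(i^*)$, and $\ell_b(K_b)^2/p_b(K_b)$ has mean $\sum_{k\in\mathcal P_b}\ell_b(k)^2\lesssim NG_b^2$. The claim follows. ∎

*Proof of Theorem 4.3.* Let $k_b=i^*$ if $b\in\mathcal Z$, and $k_b=K_b$ otherwise. Then
$$\mathit{Regret}_T=\mathbb E\sum_{b\in\mathcal Z}\big[\ell_b(K_b)-\ell_b(i^*)\big]+\mathbb E\sum_{b<B}\big[\ell_b(k_b)-\ell_b^*\big].$$
Lemma C.2 bounds the first expectation. A regular batch lies in $\mathcal Z$ by (3), so it contributes $O(H(\tau_0))$ to the second sum by Lemma C.1(b). An exceptional batch contributes at most
$$\ell_b(k_b)\lesssim G_b\le\frac1{\bar\eta}+\bar\eta\,G_b^2,$$
and there are $O(M+1)$ of these by Lemma 4.5. Adding the contributions and using $\sum_bG_b^2\lesssim Q$ proves the theorem. ∎

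*Proof of Theorem 4.4.* Put $\lambda=(T/D)^{1/3}\ge1$, so that $\eta_0=\Theta(1/(N\lambda^2))$. The schedule satisfies
$$\sqrt{\nu b/D}\le\tau_b\le\sqrt{\nu b/D}+\tau_0+2.$$
The lower bound and (2) give $B\lesssim M+1+T^{2/3}D^{1/3}\lesssim D\lambda^2$, because $M+1\le N\le D$. The upper bound then gives $H(\tau_{B-1})\le\tau_{B-1}\lesssim\lambda$. Consequently $Q\lesssim e^{O(M)}\lambda^2+D\lambda^4$.

In both cases of the theorem, $(M+1)^{1-y}N=(M+1)^yD$. Substituting in Theorem 4.3 gives
$$\mathit{Regret}_T\lesssim(M+1)^yD\lambda^2\log(eN)+e^{O(M)}.$$
Finally, $(M+1)^yD\lambda^2=T^{2/3}N^{1/3}(M+1)^\kappa$. ∎
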